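\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\real}{\mathbb{R}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ri}{\operatorname{ri}}
\newcommand{\avg}{\operatorname{avg}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]

\begin{document}

\title{On distributed constrained convex optimization over every
network that reaches average consensus}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a network of agents that must minimize the average of private
nonsmooth convex functions under private inequality, equality and set
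constraints. Average consensus only needs the network never to split
for good, whereas the standard optimization algorithms need it to
reconnect at a guaranteed pace. We show that no such guarantee is
necessary, even for anonymous deterministic agents that know nothing
about the network. Two cases are treated. For a prescribed accuracy
$\epsilon$, a thresholded dual ascent algorithm that sends one vector
per round is $\epsilon$-optimal during all but
$O(\epsilon^{-2}\log(1/\epsilon))$ mixing epochs, whatever their lengths
and whatever the number of agents. This is optimal up to the logarithm.
For exact convergence, a self-checking averaging algorithm executes any
centralized first-order method with nearly logarithmic overhead and
only finitely many wrong oracle answers. Under Slater's condition it
drives every agent to the least-norm solution. Eventual connectivity is
necessary, and no exact anonymous algorithm has a transient that is
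bounded uniformly over problems.
\end{abstract}

\section{Introduction}

Distributed optimization algorithms are built from consensus steps, but
they ask much more of the network than consensus does. With balanced,
non-degenerate weights, agents reach average consensus as soon as the
network is \emph{eventually connected}, which means that no group is
cut off forever~\cite{Moreau,HT,NOOT}. Outages may be arbitrarily long.
Convergence theorems for optimization, in contrast, usually assume that
the network is connected over every window of some fixed length.

Zhu and Mart\'inez~\cite{ZM} posed the multi-agent problem with
inequality, equality and set constraints. They suggested that eventual
connectivity would suffice for their primal-dual subgradient algorithm
on undirected graphs, and they left convergence rates for future work.
The suggestion fails for that algorithm (Section~\ref{sec:steps}), and
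the reason applies more widely. During a long outage, a group of agents
acts as if it were the whole network and moves to the solution of its
own subproblem. It cannot simply wait, since it may in fact be the whole
network. This paper asks whether optimization is nevertheless possible
whenever consensus is, and at what rate.

\emph{Literature Review.} Bounded intercommunication intervals are
assumed for the distributed subgradient method and its constrained
versions~\cite{NO,NOP,ZM}, for subgradient-push~\cite{push} and for
gradient tracking~\cite{NOS}. Random networks~\cite{LO} replace the
bound by a probabilistic one. For nonsmooth problems over networks with
a known condition number $\chi$, the optimal number of communication
rounds is of order $\chi/\epsilon$~\cite{KBGF}. Inner consensus
loops~\cite{JXM} and stopping tests based on max- and
min-consensus~\cite{YS} need a bound on the mixing time or the diameter.

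Eventual connectivity is known to suffice in two special cases. The
paper~\cite{SJH} computes a point in an intersection of convex sets over
bidirectional graphs. Cutting-plane consensus~\cite{BNA} optimizes a
commonly known linear function with messages of up to $n(n+1)$ numbers.
Private objectives can be brought into that form by adding one variable
per agent, which requires identifiers and messages that grow with the
number $N$ of agents. If the agents have identifiers and know $N$, they
can also flood $N$-bit acknowledgements and wait for one another, as in
a synchronizer~\cite{Awerbuch}. The algorithms
in~\cite{NO,NOP,push,NOS} use neither resource, and we do not use them
either. For anonymous dynamic networks, history trees~\cite{DV} give
stabilizing computation of functions of the initial inputs, through
messages that record the history of the network.

\emph{Statement of Contributions.} We allow all three kinds of
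constraints at once, all of them private. The network is any sequence of
doubly stochastic matrices that achieves consensus. Progress is measured
in \emph{epochs}, the successive intervals over which the network halves
every disagreement. The agents are not told when epochs end. We study
two cases.

In the first case, an accuracy $\epsilon$ is prescribed. We give the
distributed thresholded dual ascent algorithm (DTDA, for short), which
stores $O(n)$ numbers and sends $n$. For $L$-Lipschitz penalized
objectives and a solution of norm at most $R$, the mean error of the
agents exceeds $\epsilon$ during at most
$O((LR/\epsilon)^2\log(2LR/\epsilon))$ epochs. The constant is absolute.

In the second case, we require exact convergence. We give the
distributed self-checking averaging algorithm (DSCA, for short). It
executes any centralized method, and all but finitely many of the oracle
answers that it supplies are correct. Each answer costs a nearly
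logarithmic number of epochs, and the memory exceeds $O(n)$ by a factor
that may grow as slowly as one wishes. As a result, all agents converge
to the least-norm solution. After $\tau$ epochs the error is eventually
of order $\tau^{-1/2}$ with subgradients and $\tau^{-1}$ with local
proximal steps, up to logarithms. These are the exponents of the optimal
methods for a known network~\cite{KBGF}. The key fact is that, among
$2N$ nested repetitions of an averaging step, one must take place inside
an isolated group.

Finally, we prove that eventual connectivity is necessary, and that the
transient in the second case cannot be bounded uniformly. With the
standard weights, distributed convex optimization is therefore solvable
on exactly the networks on which consensus is. To our knowledge, neither
case was known for general private objectives.

\section{Problem formulation and assumptions}

\subsection{Problem formulation}

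The agents in $V:=\{1,\dots,N\}$ are to solve
\begin{equation}
\min_{x\in\real^n} f(x):=\frac1N\sum_{i=1}^N f^{[i]}(x),\quad
\text{s.t.}\quad g^{[i]}(x)\le0,\;\; h^{[i]}(x)=0,\;\; x\in X^{[i]}
\quad (i\in V).\label{prob}
\end{equation}
The function $f^{[i]}$ and the finitely many components of $g^{[i]}$ are
convex and Lipschitz on $\real^n$, the map $h^{[i]}$ is affine, and
$X^{[i]}$ is compact and convex. Agent $i$ accesses its own data through
values, subgradients and projections onto $X^{[i]}$. We suppose
that~\eqref{prob} is feasible. Its optimal value is $p^*$, its solution
set is $X^*$, and $x^\circ$ is the point of least norm in $X^*$. The
next condition is used only where we say so.

\begin{assumption}[Slater's condition]\label{slater}
Some $\bar x\in\bigcap_i\ri X^{[i]}$ satisfies $g^{[i]}(\bar x)<0$ and
$h^{[i]}(\bar x)=0$ for all $i$.
\end{assumption}

\begin{remark}
Global Lipschitz continuity costs no generality. Let a finite convex
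function $F$ have subgradients bounded by $L$ on a ball $\|x\|\le R$
containing $X^{[i]}$, and put $M:=2LR-F(0)$. The function
$t(F(x/t)+M)-M$ is jointly convex, and it is non-decreasing in $t$ for
$t\ge\max\{1,\|x\|/R\}$. Its value at $t=\max\{1,\|x\|/R\}$ is thus a
convex Lipschitz function of $x$ that equals $F$ on the ball.
\end{remark}

\subsection{Network model}

Round $k\ge0$ leads from time $k$ to time $k+1$. It is described by a
non-negative matrix $A(k)=[a^i_j(k)]$. Agent $j$ is an in-neighbor of
$i$ if $a^i_j(k)>0$. We write $\Phi(k,s):=A(k-1)\cdots A(s)$ and
$J:=\frac1N\mathbf 1\mathbf 1^T$.

\begin{assumption}[Balanced communication]\label{bal}
Each $A(k)$ is doubly stochastic.
\end{assumption}

\begin{assumption}[Consensus]\label{cons}
For each $s\ge0$, $\lim_{k\to\infty}\Phi(k,s)=J$.
\end{assumption}

\begin{definition}[Epochs]
Let $\kappa_0:=0$, and let $\kappa_{r+1}$ be the least $k>\kappa_r$ with
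$\|\Phi(k,\kappa_r)-J\|\le\frac12$. The rounds
$\kappa_r\le k<\kappa_{r+1}$ form an \emph{epoch}, and
$\tau(k):=\max\{r\mid\kappa_r\le k\}$.
\end{definition}

Under Assumption~\ref{bal}, Assumption~\ref{cons} says exactly that
$\tau(k)\to\infty$. No rate is assumed. The network is \emph{eventually
connected} if, for every $s$, the edges of the rounds $k\ge s$ form a
strongly connected graph. Assumption~\ref{cons} implies this. The
converse holds for \emph{non-degenerate} weights, that is, when all
diagonal entries and all positive entries are at least some $\alpha>0$;
see Proposition~\ref{noot} in the Appendix.

The agents are \emph{anonymous}. They run the same deterministic
program, whose inputs are the round number, the answers of the agent's
own oracle, and the messages of its in-neighbors together with their
weights. The indices $i$ and the number $N$ appear only in the analysis.

\subsection{Notion and notations}

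We use $\|\cdot\|$ for the Euclidean and spectral norms, $\DD F(x)$ for
the subgradient of $F$ that the oracle returns at $x$, and $\avg_i$ for
$\frac1N\sum_{i=1}^N$. Following the penalty approach of~\cite{ZM}, we
define
\[
\psi^{[i]}(x):=\|[g^{[i]}(x)]^+\|_1+\|h^{[i]}(x)\|_1+\dist(x,X^{[i]}),
\qquad \HH^{[i]}_\lambda:=f^{[i]}+\lambda\psi^{[i]}.
\]
For $\lambda\ge0$ these functions are convex and Lipschitz. Their
averages over $i$ are $\psi$ and $\HH_\lambda$.

\section{Case (i): prescribed accuracy}

\subsection{Preliminaries}

The following standard fact relates the penalty function
to~\eqref{prob}.

\begin{lemma}[Exact penalty]\label{exact}
Under Assumption~\ref{slater}, there is $\lambda^*\ge0$ such that
$f(x)+\lambda^*\psi(x)\ge p^*$ for all $x\in\real^n$.
\end{lemma}

\begin{proof}
The point $\bar x$ lies in the relative interior of
$X:=\bigcap_iX^{[i]}$, so the functional constraints have Lagrange
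multipliers~\cite[Theorems 6.5 and 28.2]{Rock}. The resulting Lagrangian
$\mathcal L$ has minimum $p^*$ over $X$, attained at $x^\circ$. By the
sum rule~\cite[Theorem 23.8]{Rock}, there are normals $\nu_i$ to
$X^{[i]}$ at $x^\circ$ with $-\sum_i\nu_i\in\partial\mathcal L(x^\circ)$.
Hence $\mathcal L(x)\ge p^*-\sum_i\|\nu_i\|\dist(x,X^{[i]})$. Finally,
$\mathcal L-f$ is at most a constant times $\psi$.
\end{proof}

Fix $\lambda\ge0$ and a Lipschitz constant $L$ of all the
$\HH^{[i]}_\lambda$. Fix also a regularization weight $\mu>0$ and a
threshold $\theta>0$ with $\mu\theta\le L^2$. Let
$P(x):=\HH_\lambda(x)+\frac\mu2\|x\|^2$, with minimum $P^*$ attained at
$x_\mu$.

\subsection{Distributed thresholded dual ascent algorithm}

In the DTDA algorithm, agent $i$ keeps an estimate $x^{[i]}(k)$ and an
affine minorant $\ell^{[i]}_k(x)=c^{[i]}(k)+s^{[i]}(k)^Tx$ of
$\HH^{[i]}_\lambda$. Only the estimate is transmitted. Initially,
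\[
c^{[i]}(0)=\HH^{[i]}_\lambda(0),\qquad s^{[i]}(0)=\DD\HH^{[i]}_\lambda(0),
\qquad x^{[i]}(0)=-s^{[i]}(0)/\mu .
\]
In round $k$, agent $i$ computes
\[
v^{[i]}(k)=\sum_{j=1}^Na^i_j(k)x^{[j]}(k),\qquad
e^{[i]}(k)=\HH^{[i]}_\lambda(v^{[i]}(k))-\ell^{[i]}_k(v^{[i]}(k)).
\]
It is \emph{active} if $e^{[i]}(k)>\theta$ and $\|v^{[i]}(k)\|\le2L/\mu$.
An active agent takes $\gamma=\mu e^{[i]}(k)/(8L^2)$, and an inactive one
takes $\gamma=0$. With $v=v^{[i]}(k)$, the update is
\begin{align*}
\ell^{[i]}_{k+1}(x)&=(1-\gamma)\ell^{[i]}_k(x)
+\gamma\big(\HH^{[i]}_\lambda(v)+\DD\HH^{[i]}_\lambda(v)^T(x-v)\big),\\
x^{[i]}(k+1)&=v-\big(s^{[i]}(k+1)-s^{[i]}(k)\big)/\mu .
\end{align*}

\begin{theorem}[Convergence properties of the DTDA algorithm]\label{thm1}
Let Assumptions~\ref{bal} and~\ref{cons} hold. There is an absolute
constant $C$ such that the following holds with
\[
K:=C\,\frac{L^2}{\mu\theta}\log\Big(1+\frac{L^2}{\mu\theta}\Big).
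\]
(a) In all but at most $K$ epochs, every round $k$ satisfies
$\avg_iP(v^{[i]}(k))\le P^*+2\theta$.

\noindent (b) Whenever $\tau(k)>K$, we have
$\avg_i\|x^{[i]}(k)-x_\mu\|^2\le4\theta/\mu$.

\noindent (c) Agents are active only finitely often, and all estimates
converge to one point $\tilde x$ with $P(\tilde x)\le P^*+2\theta$.
\end{theorem}

\begin{corollary}[Complexity for a prescribed accuracy]\label{cor1}
Let $R\ge\|x^\circ\|$ and $0<\epsilon\le LR$, and take
$\mu=\epsilon/R^2$ and $\theta=\epsilon/4$. Then
$\avg_i\HH_\lambda(v^{[i]}(k))\le p^*+\epsilon$ throughout all but
$O((LR/\epsilon)^2\log(2LR/\epsilon))$ epochs. If
Assumption~\ref{slater} holds and $\lambda\ge\lambda^*+1$, then in the
same rounds
\[
\avg_i\psi(v^{[i]}(k))\le\epsilon,\qquad
-\lambda^*\epsilon\le\avg_if(v^{[i]}(k))-p^*\le\epsilon .
\]
\end{corollary}

\begin{proof}
Combine Theorem~\ref{thm1}(a) with $P^*\le P(x^\circ)\le p^*+\epsilon/2$
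and Lemma~\ref{exact}.
\end{proof}

\begin{remark}
For algorithms with one oracle call per round, the count in
Corollary~\ref{cor1} is optimal up to the logarithm. If $A(k)=J$, every
round is an epoch. If in addition all agents have the same data, they
act as a single agent, which needs $\Omega((LR/\epsilon)^2)$ calls in
high dimension~\cite{NY}.
\end{remark}

\begin{remark}
Combining averaging with aggregated affine minorants, and viewing both
as dual ascent, is due to Pang~\cite{Pang1,Pang2}. The local step is a
block Frank--Wolfe step~\cite{BCFW}, and the estimates follow a dynamic
average consensus recursion~\cite{ZM2}. What we add is the threshold,
which makes every local movement yield a proportional dual gain, and an
analysis that depends neither on $N$ nor on the lengths of the epochs.
\end{remark}

\section{Case (ii): exact convergence}

If $\mu$ and $\theta$ were decreased on a timetable, a long outage could
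outlast the timetable. We instead let the agents test when an average
can be trusted.

\subsection{Preliminaries}

\subsubsection{Centralized methods}

Let $\mathcal Q$ be a countable set of queries, and suppose that agent
$i$ can evaluate a map $\phi^{[i]}:\mathcal Q\to[-U,U]^{n'}$. The bound
$U\ge1$ need not be known. Put $\phi:=\avg_i\phi^{[i]}$. A
\emph{centralized method} has a real state vector $w$ with a given
initial value $w_0$. At step $t=0,1,\dots$ it asks a query
$q_t(w)\in\mathcal Q$, receives an answer in $\real^{n'}$, and updates
$w$. The update may be any function of $t$, $w$ and the answer. Fix
tolerances $\delta_t\in(0,1]$ with $\delta_t\to0$. An answer at step $t$
is \emph{correct} if it is within $2\delta_t$ of $\phi(q_t(w))$ in the
norm $\|\cdot\|_\infty$.

\subsubsection{Test values}

Enumerate the pairs consisting of a query and a coordinate in an
infinite sequence, with repetitions allowed. Let $\zeta^{[i]}_c$ be the
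value of $\phi^{[i]}$ at the $c$th pair. Fix an unbounded integer
sequence $d(t)$ with $d(0)=1$ and $d(t+1)-d(t)\in\{0,1\}$. For
$\sigma=(t,w)$, define
\[
u^{[i]}(\sigma):=\big(\phi^{[i]}(q_t(w)),\;
\zeta^{[i]}_1,\dots,\zeta^{[i]}_{d(t)}\big).
\]
The two blocks of such a vector are its \emph{answer part} and its
\emph{test part}. We call $t$ the \emph{counter} of $\sigma$.

\subsection{Distributed self-checking averaging algorithm}

To answer a query, the agents average the vectors $u^{[i]}(\sigma)$ and
obtain a candidate. They then repeat the averaging from scratch $d(t)$
times. The candidate is accepted if every repetition reproduces it and
its test part matches long-running averages of the test values.

These long-running averages are denoted by $b^{[i]}_c(k)$. At the first
time $k$ with $d(k)\ge c$, each agent sets $b^{[i]}_c(k)=\zeta^{[i]}_c$.
From then on, $b^{[i]}_c(k+1)=\sum_ja^i_j(k)b^{[j]}_c(k)$.

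Each agent also holds a \emph{label}
\[
\Lambda=(\sigma,\rho_0,\dots,\rho_p),\qquad \sigma=(t,w),\qquad
0\le p\le d(t).
\]
The \emph{record} $\rho_0=(k_0,\xi)$ consists of a time and a candidate
vector. For $j\ge1$, the record $\rho_j=k_j$ is a time. Labels are
ordered lexicographically, a proper prefix being smaller. The prefixes
$\Lambda_0:=(\sigma)$ and $\Lambda_j:=(\sigma,\rho_0,\dots,\rho_{j-1})$,
$1\le j\le p$, are called \emph{tags}. An agent \emph{carries} a tag
$\pi$ if its label properly extends $\pi$. It keeps one vector $z_\pi$,
called a \emph{tracker}, for each tag that it carries, and it deletes
all other trackers. Labels, trackers and long-running averages are sent
in every round.

Initially $\sigma=(0,w_0)$, the label of agent $i$ is
$(\sigma,(0,u^{[i]}(\sigma)))$, and its tracker is $u^{[i]}(\sigma)$. In
round $k$, agent $i$ \emph{sees} the time-$k$ labels of itself and of its
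in-neighbors, and it proceeds as follows.

\begin{enumerate}
\item It adopts the largest label $\Lambda=(\sigma,\rho_0,\dots,\rho_p)$
that it sees. Let $t$ be the counter and $\xi$ the candidate of this
label.

\item For each tag $\pi$ of $\Lambda$, it sets
$z_\pi=\sum_la^i_l(k)z^{[l]}_\pi(k)$, where $l$ ranges over the agents
that carry $\pi$ at time $k$. If agent $i$ is not one of them, it adds
$u^{[i]}(\sigma)$ to $z_\pi$.

\item An index $j\in\{0,\dots,p\}$ \emph{fails} if some label seen does
not begin with $\Lambda_j$, or if $\|z_{\Lambda_j}-\xi\|_\infty$ exceeds
$\delta_t$ (for $j=0$) or $2\delta_t$ (for $j\ge1$). If some index
fails, let $j$ be the least one. The agent replaces
$\rho_j,\dots,\rho_p$ by a single new record, which is
$(k+1,z_{\Lambda_0})$ if $j=0$ and $k+1$ otherwise.

\item If no index fails and $p<d(t)$, it appends the record
$\rho_{p+1}=k+1$ and starts the new tracker at $u^{[i]}(\sigma)$.

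\item If no index fails, $p=d(t)$, and the test part of $\xi$ is within
$2\delta_t$ of $(b^{[i]}_c(k))_{c\le d(t)}$ in $\|\cdot\|_\infty$, it
\emph{accepts} $\xi$. It then feeds the answer part of $\xi$ to the
centralized method and obtains $\sigma'=(t+1,w')$. Its label becomes
$(\sigma',(k+1,u^{[i]}(\sigma')))$, with tracker $u^{[i]}(\sigma')$.
\end{enumerate}

In steps 3--5, $p$ refers to the label adopted in step~1, so at most one
of them changes the label. Every $\sigma$ held by an agent arises from a
run of the centralized method on accepted answers. Different agents may
follow different runs.

\begin{theorem}[Simulation of centralized methods]\label{thm2}
Let Assumptions~\ref{bal} and~\ref{cons} hold.

\noindent (a) There is a finite $t^*$ such that every answer accepted by
any agent at a step $t\ge t^*$ is correct.

\noindent (b) Every agent has counter at least $T$ at all times $k$ with
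\[
\tau(k)\ge\sum_{t=0}^{T}\big(6d(t)+9\big)
\big\lceil\log_2(2NU/\delta_t)\big\rceil .
\]
\end{theorem}

The next theorem is the main result of the paper. Its centralized
methods are specified in Section~\ref{sec:pf3}. They use no constant of
the problem or of the network.

\begin{theorem}[Convergence properties of the DSCA algorithm]\label{thm3}
There is a centralized method, with state and answers of size $O(n)$,
for which the DSCA algorithm produces estimates $x^{[i]}(k)$ with the
following properties. They hold for every problem~\eqref{prob}, every
network satisfying Assumptions~\ref{bal} and~\ref{cons}, and every
$i\in V$.

\noindent (a) We have $\dist(x^{[i]}(k),X^*)\to0$.

\noindent (b) Under Assumption~\ref{slater}, $x^{[i]}(k)\to x^\circ$. If
moreover $d(t)=O(\log t)$, then, with $\tau=\tau(k)$ and $k\to\infty$,
\[
|f(x^{[i]}(k))-p^*|+\psi(x^{[i]}(k))=O\big(\tau^{-1/2}\log^{5/2}\tau\big).
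\]
(c) If each agent can evaluate the proximal maps of its functions
$\HH^{[i]}_\lambda$, then a second method gives (a) and (b) with the
rate $O(\tau^{-1}\log^6\tau)$.
\end{theorem}

\begin{remark}
In round $k$, an agent evaluates $\phi^{[i]}$ at most three times. It
stores and sends $O(d(k)(n+d(k)))$ numbers, and $d$ may grow arbitrarily
slowly. Slow growth is paid for by a long transient, since our proof
needs $d(t^*)\ge2N$. The value of $t^*$ also depends on the data and on
the network. Proposition~\ref{limits}(b) shows that some non-uniformity
is unavoidable.
\end{remark}

\begin{remark}
Repeated confirmation waves are familiar from termination
detection~\cite{Mattern}, causal pasts from~\cite{Lamport}, and
detectors that err only finitely often from~\cite{CT}. Here a wave
cannot confirm that everybody took part. The repetitions confirm only
that the candidate is the average over \emph{some} group. The test
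values then eliminate the finitely many groups whose averages are wrong.
\end{remark}

\section{Convergence analysis}

\subsection{Proof of Theorem~\ref{thm1}}

Define the dual values
\[
D(k):=\avg_i\Big(c^{[i]}(k)-\frac\mu2\|x^{[i]}(k)\|^2\Big),\qquad
\tilde D(k):=\avg_i\Big(c^{[i]}(k)-\frac\mu2\|v^{[i]}(k)\|^2\Big).
\]

\begin{lemma}[Basic iteration relation]\label{basic}
For all $i$ and $k$, we have $\ell^{[i]}_k\le\HH^{[i]}_\lambda$,
$\|s^{[i]}(k)\|\le L$, $\|x^{[i]}(k)\|\le4L/\mu$ and
$e^{[i]}(k)\le12L^2/\mu$. Moreover,
$\mu\avg_ix^{[i]}(k)=-\avg_is^{[i]}(k)$ and
\begin{equation}
P^*-D(k)\ge\frac\mu2\avg_i\|x^{[i]}(k)-x_\mu\|^2.\label{weak}
\end{equation}
An active step with $e=e^{[i]}(k)$ moves the estimate from $v^{[i]}(k)$
by at most $e/(4L)$, and it increases
$c^{[i]}-\frac\mu2\|x^{[i]}\|^2$ by at least $3\mu\theta e/(32L^2)$. In
particular, $D(k)\le\tilde D(k)\le D(k+1)$.
\end{lemma}

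\begin{proof}
Suppose inductively that $\ell^{[i]}_k$ is a convex combination of
linearizations of $\HH^{[i]}_\lambda$ at points of norm at most
$2L/\mu$, and that all estimates have norm at most $4L/\mu$. Then
$e^{[i]}(k)\le2L(\|v^{[i]}(k)\|+2L/\mu)\le12L^2/\mu$. For an active
agent the same bound gives $e\le8L^2/\mu$, so $\gamma\le1$. Its estimate
moves by at most $2\gamma L/\mu=e/(4L)\le2L/\mu$. This completes the
induction. The identity between the averages is preserved because the
columns of $A(k)$ sum to one. It gives
\[
P^*\ge\avg_i\ell^{[i]}_k(x_\mu)+\frac\mu2\|x_\mu\|^2
=D(k)+\frac\mu2\avg_i\|x^{[i]}(k)-x_\mu\|^2 .
\]
Expanding the square shows that the gain of an active step is
\[
\gamma e-\frac{\gamma^2}{2\mu}\|\DD\HH^{[i]}_\lambda(v)-s^{[i]}(k)\|^2
\ge\frac34\gamma e=\frac{3\mu e^2}{32L^2},
\]
and $e>\theta$. Finally, $D(k)\le\tilde D(k)$ by Jensen's inequality.
\end{proof}

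Local steps are controlled in the mean, while epochs are defined in the
mean square. The next lemma passes from one to the other without a
factor depending on $N$. It uses the standard representation of the
Euclidean distance by cuts; see, e.g.,~\cite{LLR}.

\begin{lemma}[Mixing in the mean]\label{cut}
Let $\Phi$ be doubly stochastic with $\|\Phi-J\|\le\frac12$. For all
$y_i,y'_j\in\real^n$,
\[
\frac1{N^2}\sum_{i,j}\|y_i-y'_j\|\le\frac2N\sum_{i,j}\Phi_{ij}\|y_i-y'_j\|.
\]
\end{lemma}

\begin{proof}
Let $a,b\in\real^N$, and put $\Sigma:=N^{-2}\sum_{i,j}(a_i-b_j)^2$. Then
\[
\Sigma-\frac1N\sum_{i,j}\Phi_{ij}(a_i-b_j)^2
=\frac2N(a-Ja)^T(\Phi-J)(b-Jb)
\le\frac{\|a-Ja\|^2+\|b-Jb\|^2}{2N}\le\frac\Sigma2 .
\]
Apply this with $a_i$ and $b_j$ the indicators of $u^Ty_i>r$ and
$u^Ty'_j>r$. Integration over $r\in\real$ turns $(a_i-b_j)^2$ into
$|u^T(y_i-y'_j)|$. Integration over unit vectors $u$ turns that into a
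fixed multiple of $\|y_i-y'_j\|$.
\end{proof}

For an epoch $\kappa\le k<\kappa'$, put
\[
Q:=\sum_{k=\kappa}^{\kappa'-1}\avg_i\big(\|x^{[i]}(k)\|^2-\|v^{[i]}(k)\|^2\big),
\qquad
E:=\frac1N\sum_{k=\kappa}^{\kappa'-1}\;\sum_{i\text{ active}}e^{[i]}(k).
\]
By Lemma~\ref{basic},
\begin{equation}
D(\kappa')-D(\kappa)\ge\frac\mu2Q+\frac{3\mu\theta}{32L^2}E.\label{gain}
\end{equation}
Let $\hat v(k):=\avg_iv^{[i]}(k)$ and
$\Delta(k):=\avg_i\|v^{[i]}(k)-\hat v(k)\|$.

\begin{lemma}[Disagreement during an epoch]\label{dis}
Every round $k$ of the epoch satisfies $\Delta(k)\le6r$, where
$r:=\sqrt Q+E/(4L)$.
\end{lemma}

\begin{proof}
Run a Markov chain on $V$ backward in time. Let $I_{\kappa'}$ be
uniform, and let $I_k=j$ with probability $a^i_j(k)$ given $I_{k+1}=i$.
Every $I_k$ is then uniform. Put
\[
M_k:=x^{[I_k]}(k)-v^{[I_{k+1}]}(k),\qquad
Z_k:=v^{[I_{k+1}]}(k)-x^{[I_{k+1}]}(k+1).
\]
The vector $M_k$ has mean zero given $I_{k+1},\dots,I_{\kappa'}$. Hence
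the $M_k$ are orthogonal, and $\sum_k\mathbb E\|M_k\|^2=Q$. By
Lemma~\ref{basic}, $\sum_k\mathbb E\|Z_k\|\le E/(4L)$. Telescoping gives
\[
\mathbb E\|x^{[I_\kappa]}(\kappa)-x^{[I_{\kappa'}]}(\kappa')\|\le r,\qquad
\mathbb E\|v^{[I_{k+1}]}(k)-x^{[I_{\kappa'}]}(\kappa')\|\le r .
\]
The pair $(I_{\kappa'},I_\kappa)$ has law $\Phi(\kappa',\kappa)/N$. By
the first bound and Lemma~\ref{cut}, some $y=x^{[j]}(\kappa)$ satisfies
$\avg_i\|x^{[i]}(\kappa')-y\|\le2r$. By the second bound,
$\avg_i\|v^{[i]}(k)-y\|\le3r$. Hence $\|\hat v(k)-y\|\le3r$, and the
lemma follows.
\end{proof}

We now prove Theorem~\ref{thm1} through two claims on the duality gap
$\Gamma(k):=\avg_iP(v^{[i]}(k))-\tilde D(k)$.

\noindent\textbf{Claim 1:} Every round $k$ of the epoch satisfies
$\Gamma(k)\le\theta+31E+120L\sqrt Q$.

\begin{proof}
We omit $k$. Since $\mu\hat v=-\avg_is^{[i]}$, we have
$\|\hat v\|\le L/\mu$ and
\[
P(\hat v)-\tilde D=\avg_i(\HH^{[i]}_\lambda-\ell^{[i]})(\hat v)
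+\frac\mu2\avg_i\|v^{[i]}-\hat v\|^2 .
\]
The first term is at most $\avg_ie^{[i]}+2L\Delta$. Also,
\[
\avg_iP(v^{[i]})\le P(\hat v)+L\Delta+\frac\mu2\avg_i\|v^{[i]}-\hat v\|^2 .
\]
As $\|v^{[i]}-\hat v\|\le5L/\mu$, we obtain
$\Gamma\le\avg_ie^{[i]}+8L\Delta$. The active agents contribute at most
$E$ to $\avg_ie^{[i]}$. An inactive agent has either $e^{[i]}\le\theta$
or $\|v^{[i]}\|>2L/\mu$. In the latter case
$e^{[i]}\le12L^2/\mu\le12L\|v^{[i]}-\hat v\|$. Thus
$\Gamma\le\theta+E+20L\Delta$, and Lemma~\ref{dis} applies.
\end{proof}

Call an epoch \emph{bad} if $\Gamma(k)>2\theta$ in one of its rounds.

\noindent\textbf{Claim 2:} There are at most $K$ bad epochs.

\begin{proof}
Let $\Gamma=\Gamma(k)>2\theta$. By Claim~1, either $31E\ge\Gamma/4$ or
$120L\sqrt Q\ge\Gamma/4$. In both cases~\eqref{gain} gives
$D(\kappa')-D(\kappa)\ge\omega\Gamma$, where
$\omega:=\mu\theta/(480L)^2$. Since $\Gamma\ge P^*-D(\kappa')$ and
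$\Gamma>2\theta$, it follows that
\[
P^*-D(\kappa)+2\theta\ge\Big(1+\frac\omega2\Big)
\big(P^*-D(\kappa')+2\theta\big).
\]
The quantity $P^*-D(k)+2\theta$ is non-increasing and at least
$2\theta$. Initially it is at most
$P(0)-D(0)+2\theta\le L^2/(2\mu)+2\theta$. The number of bad epochs is
therefore at most $\log(1+L^2/(4\mu\theta))/\log(1+\omega/2)$, which is
at most $K$ for a suitable $C$.
\end{proof}

Part (a) follows because $\tilde D(k)\le P^*$. After an epoch that is not
bad, $P^*-D(k)\le2\theta$ holds forever, so~\eqref{weak} gives (b). Each
active step raises $D$ by at least $3\mu\theta^2/(32NL^2)$, so there are
finitely many such steps. After the last one the agents only average,
and they converge to a common point by Assumption~\ref{cons}. Together
with (a), this proves (c). \hfill$\square$

\subsection{Proof of Theorem~\ref{thm2}}

We use three immediate facts. First, a record created in round $k$
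bears the time $k+1$, which is later than all existing times. Hence the
times within a label increase strictly. Second, the label of an agent at
time $k+1$ is at least as large as every label that it sees in round
$k$. Third, a label that lies between two proper extensions of $\pi$ is
itself a proper extension of $\pi$.

\begin{lemma}[Conservation]\label{conserve}
Suppose that no edge enters $S\subseteq V$ from outside in the rounds
$s_0\le s<s_1$. Let $\pi$ be a tag beginning with $\sigma$, and suppose
that all labels held in $S$ at times $s_0,\dots,s_1$ are at most some
proper extension of $\pi$. Then, during these times, an agent in $S$
that carries $\pi$ continues to do so, and the sum
\[
\sum_{l\in S\text{ carrying }\pi}\big(z^{[l]}_\pi-u^{[l]}(\sigma)\big)
\]
is constant.
\end{lemma}

\begin{proof}
The submatrix of $A(s)$ on $S$ has row sums one and column sums at most
one, so it is doubly stochastic. Consider an agent in $S$ that sees a
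carrier of $\pi$. The label that it adopts, and its label at the end of
the round, both lie between two proper extensions of $\pi$. It therefore
computes $z_\pi$ in step~2 and keeps it. Thus averaging preserves the
sum of the trackers. An agent that becomes a carrier in step~2 adds its
own $u^{[l]}(\sigma)$. An agent that becomes a carrier in any other way
has seen no carrier, and it starts its tracker at $u^{[l]}(\sigma)$.
\end{proof}

\begin{lemma}[An accepted candidate is the average over a group]\label{group}
Suppose that an agent accepts $\xi$ for $\sigma=(t,w)$, and that
$d(t)\ge2N$. Then there is a non-empty $S\subseteq V$ with
\[
\Big\|\xi-\frac1{|S|}\sum_{l\in S}u^{[l]}(\sigma)\Big\|_\infty\le2\delta_t .
\]
\end{lemma}

\begin{proof}
Let agent $i$ accept in round $k$, after adopting the label $\Lambda$
with times $k_0<\dots<k_d\le k$, where $d=d(t)$. Define the causal past
of this event as follows. Put $C(k+1):=\{i\}$, and let $C(s)$ consist of
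$C(s+1)$ and its in-neighbors in round $s$. These sets are non-empty,
and $C(s)\supseteq C(s+1)$. For $s\le k$, every label held in $C(s)$ at
time $s$ is at most $\Lambda$.

Fix $1\le j\le d$. We show by downward induction on $s$ that:
\begin{itemize}
\item[(A)] for $k_j\le s\le k$, every label held in $C(s)$ at time $s$
begins with $\Lambda_j$;
\item[(B)] for $k_j<s\le k$, every $l\in C(s)$ carries $\Lambda_j$ at
time $s$, and $\|z^{[l]}_{\Lambda_j}(s)-\xi\|_\infty\le2\delta_t$.
\end{itemize}
Statement (A) holds for $s=k$, because index $j$ does not fail at agent
$i$ in round $k$. Assume (A) for some $s>k_j$, and let $l\in C(s)$. The
label of $l$ at time $s$ begins with $\Lambda_j$ and is at most
$\Lambda$. Its records of index at most $j$ therefore have times at most
$k_j<s$, so none of them was created in round $s-1$. Hence, in that
round, agent $l$ did not accept and no index up to $j$ failed. Moreover,
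the label that it adopted had a record of index $j$, since otherwise
step~4 would have created a record of index at most $j$. So index $j$
was tested, with tag $\Lambda_j$ and candidate $\xi$, and it did not
fail. This gives (B) for $s$ and (A) for $s-1$.

The chain $C(k_0)\supseteq C(k_2)\supseteq\dots\supseteq C(k_{2N})$
consists of $N+1$ non-empty subsets of $V$. Two consecutive ones must
coincide, say $S:=C(k_{j-1})=C(k_{j+1})$ with $j$ odd. Then no edge
enters $S$ in the rounds $k_{j-1}\le s<k_{j+1}$. At time $k_{j-1}$
nobody carries $\Lambda_j$, because a record that follows $\Lambda_j$
bears a later time. At time $k_{j+1}$, by (B), all of $S$ carries
$\Lambda_j$, with trackers within $2\delta_t$ of $\xi$. By
Lemma~\ref{conserve}, these trackers sum to
$\sum_{l\in S}u^{[l]}(\sigma)$.
\end{proof}

\noindent\textbf{Claim 1:} Part (a) of Theorem~\ref{thm2} holds.

\begin{proof}
Call a non-empty set $S$ \emph{representative} if
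$|S|^{-1}\sum_{l\in S}\phi^{[l]}=\phi$ on $\mathcal Q$. If the set in
Lemma~\ref{group} is representative, the answer is correct. For any
other non-empty $S$ there is an index $c=c(S)$ with
\[
\gamma_S:=\Big|\frac1{|S|}\sum_{l\in S}\zeta^{[l]}_c-\avg_l\zeta^{[l]}_c\Big|>0 .
\]
Suppose that this $S$ arises from an acceptance by agent $i$ at step $t$
in round $k$, and that $d(t)\ge c$. Lemma~\ref{group} and step~5 give
\[
\gamma_S\le4\delta_t+|b^{[i]}_c(k)-\avg_l\zeta^{[l]}_c| .
\]
The largest counter grows by at most one per round, so $k\ge t$. By
Assumption~\ref{cons}, the right-hand side tends to zero as
$t\to\infty$, uniformly in $i$ and in $k\ge t$. Hence $S$ cannot arise
for large $t$. There are finitely many sets $S$, and the claim follows.
\end{proof}

\noindent\textbf{Claim 2:} Part (b) of Theorem~\ref{thm2} holds.

\begin{proof}
Fix $t$, and write $d=d(t)$ and $\delta=\delta_t$. A \emph{period} is a
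block of $\lceil\log_2(2NU/\delta)\rceil$ consecutive epochs. Its
transition matrix $\Phi$ satisfies
$\|\Phi-J\|\le\delta/(2NU)\le1/(2N)$. This has two consequences.

\emph{Flooding.} All entries of $\Phi$ are positive. So every label at
the end of a period is at least the largest label at its start.

\emph{Averaging.} Suppose that all agents carry a tag $\pi$, beginning
with $\sigma$, throughout a period. Apply Lemma~\ref{conserve} with
$S=V$ and $s_0=0$. It shows that the trackers of $\pi$ have mean
$\hat u:=\avg_lu^{[l]}(\sigma)$ and that each agent has contributed
once. Each coordinate of the trackers, as a vector in $\real^N$, thus
has $1$-norm at most $NU$. At the end of the period all these trackers
are within $\delta/2$ of $\hat u$. They remain so as long as all agents
carry $\pi$.

Start at the beginning of an epoch at which the largest counter is $t$.
Suppose, for a contradiction, that it is still $t$ after $6d+9$ periods.
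After one period all counters equal $t$, so no new $\sigma$ appears.
After two periods all agents hold the same $\sigma$. After three, the
trackers of $(\sigma)$ stay within $\delta/2$ of $\hat u$, and the
$b^{[i]}_c$ with $c\le d$ stay within $\delta/2$ of their limits.

A record $\rho_0$ created after these three periods has its candidate
within $\delta/2$ of $\hat u$, so index $0$ never fails for it. If one
is created, then by the end of the next period every agent holds such a
record, and no further one is created. All these creations thus fall
within two consecutive periods. Among the remaining $6d+6$ periods,
there is therefore a window of $3d+2$ consecutive periods in which no
$\rho_0$ is created.

After the first period of the window, all agents hold the same $\rho_0$.
Index $0$ does not fail, so its candidate satisfies
$\|\xi-\hat u\|_\infty\le3\delta/2$. Now let $1\le j\le d$, and suppose
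that all labels begin with the same
$\pi=(\sigma,\rho_0,\dots,\rho_{j-1})$ from some period until the end of
the window. After one period all agents carry $\pi$, by step~4. After a
second period their trackers are within $\delta/2$ of $\hat u$, and so
within $2\delta$ of $\xi$. From then on index $j$ does not fail. After a
third period all agents hold the same $\rho_j$, and they keep it.

After $3d+1$ periods of the window, all agents therefore hold one label
with $p=d$, and no index fails. The test part of $\xi$ is within
$2\delta$ of the long-running averages. So the agents accept in the next
round, which is a contradiction.

Summing over $t<T$ bounds the number of epochs until some counter is at
least $T$. The term $t=T$ covers the flooding of that counter.
\end{proof}

\subsection{Proof of Theorem~\ref{thm3}}\label{sec:pf3}

Take $\delta_t=(t+1)^{-3}$. Both centralized methods work in phases
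$m=1,2,\dots$ of fixed lengths $T_m$. Phase $m$ starts afresh from the
origin and approximately minimizes
\[
P_m(x):=\HH_m(x)+\frac{\mu_m}2\|x\|^2,\qquad\mu_m:=2^{-m}.
\]
Its result $x_m$ is kept in the state until the next phase ends. The
estimate $x^{[i]}(k)$ is the result stored in the state of agent $i$,
and it is $0$ until the first phase ends. Each answer is rounded to a
rational vector within $\delta_t$, so that all query points are
rational.

By Theorem~\ref{thm2}(a), every phase of sufficiently large index
receives only correct answers. The estimates below concern such phases,
and they are uniform over all runs that the agents follow.

\noindent\textbf{Claim 1:} With subgradients and $T_m=m^34^m$, one can
ensure that
\begin{equation}
P_m(x_m)\le\min P_m+o(\mu_m).\label{phase}
\end{equation}

\begin{proof}
Let $\mathcal Q=\mathbb Q^n$ and
$\phi^{[i]}(q)=(\DD f^{[i]}(q),\DD\psi^{[i]}(q))$. Write $\mu=\mu_m$ and
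$T=T_m$. A query at $y_s$ provides a rational vector $G_s$ within
$\eta=O(m\,64^{-m})$ of a subgradient of $\HH_m$, because $t\ge T_{m-1}$.
We use the weighted subgradient method of~\cite{LSB}:
\[
y_1=0,\qquad y_{s+1}=y_s-\frac2{\mu(s+1)}(\mu y_s+G_s),\qquad
x_m=\frac2{T(T+1)}\sum_{s=1}^Tsy_s .
\]
Let $M=O(m)$ bound all $\|G_s\|$ and the Lipschitz constant of $\HH_m$.
By induction $\|y_s\|\le M/\mu$, and the minimizer $y^*$ of $P_m$ obeys
the same bound. Strong convexity and the update give
\[
P_m(y_s)-P_m(y^*)\le\frac{\mu(s-1)}4\|y_s-y^*\|^2
-\frac{\mu(s+1)}4\|y_{s+1}-y^*\|^2
+\frac{4M^2}{\mu(s+1)}+\frac{2M\eta}\mu .
\]
Multiply by $s$ and sum. The first two terms telescope, and we obtain
\[
P_m(x_m)-\min P_m\le\frac{8M^2}{\mu(T+1)}+\frac{2M\eta}\mu=O(\mu/m).
\qedhere
\]
\end{proof}

\noindent\textbf{Claim 2:} With proximal maps and $T_m=m^42^m$, one can
also ensure~\eqref{phase}.

\begin{proof}
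Let $F^{[i]}_m$ be the Moreau envelope of $\HH^{[i]}_m$ with parameter
$\nu=2^{-m}m^{-4}$. It is $O(m)$-Lipschitz, and it differs from
$\HH^{[i]}_m$ by $O(\nu m^2)=o(\mu_m)$. Its gradient is
$1/\nu$-Lipschitz and is computed by one proximal step. Take
$\mathcal Q=\mathbb Q^n\times\{1,2,\dots\}$ and
$\phi^{[i]}(q,m)=\nabla F^{[i]}_m(q)/m$, which is bounded.

Apply the method of Proposition~\ref{srb} to
$\avg_iF^{[i]}_m+\frac{\mu_m}2\|\cdot\|^2$, with $\beta=4/\nu$. Then
$\sqrt{\beta/\mu_m}=2^{m+1}m^2$, so all coefficients are rational. The
initial gap is $O(m^22^m)$, and the gradient errors are
$\eta=O(m\,8^{-m})$. After $T_m$ steps the gap is
\[
O\big(m^22^me^{-m^2/2}+T_m^2\eta^2/\mu_m\big)=o(\mu_m).\qedhere
\]
\end{proof}

\noindent\textbf{Claim 3:} Relation~\eqref{phase} implies
$\dist(x_m,X^*)\to0$. Under Assumption~\ref{slater}, it implies
$x_m\to x^\circ$ and $|f(x_m)-p^*|+\psi(x_m)=O(2^{-m})$.

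\begin{proof}
Comparison with $x^\circ$ gives
\begin{equation}
f(x_m)+m\psi(x_m)+\frac{\mu_m}2\|x_m\|^2
\le p^*+\frac{\mu_m}2\|x^\circ\|^2+o(\mu_m).\label{compare}
\end{equation}
The function $f$ is Lipschitz, and $\psi(x)-\|x\|$ is bounded below. So
$\{x_m\}$ is bounded, $\psi(x_m)\to0$ and $\limsup f(x_m)\le p^*$. Hence
all cluster points lie in $X^*$. Under Assumption~\ref{slater},
Lemma~\ref{exact} turns~\eqref{compare} into
\[
(m-\lambda^*)\psi(x_m)+\frac{\mu_m}2\|x_m\|^2
\le\frac{\mu_m}2\|x^\circ\|^2+o(\mu_m).
\]
Thus $\limsup\|x_m\|\le\|x^\circ\|$, which forces $x_m\to x^\circ$. It
also gives $\psi(x_m)=O(\mu_m)$. Finally,
$-\lambda^*\psi(x_m)\le f(x_m)-p^*\le O(\mu_m)$.
\end{proof}

By Theorem~\ref{thm2}(b), the counter of every agent tends to infinity.
Claim~3 then gives the convergence statements. If $d(t)=O(\log t)$, each
step of the first $m$ phases costs $O(m^2)$ epochs. So all agents have
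completed phase $m$ after $O(m^54^m)$ epochs for the first method, and
after $O(m^62^m)$ epochs for the second. Their error is $O(2^{-m})$ from
then on. This gives the two rates. \hfill$\square$

\section{Discussion}

\subsection{Discussion on the connectivity assumption and the transient}

We show that neither can be removed. Consider any deterministic
algorithm in which an agent makes at most $b$ calls per round to a value
and subgradient oracle, with $b$ independent of $n$. Memory and messages
are unrestricted.

\begin{proposition}[Limits of all algorithms]\label{limits}
In both statements the objectives are $1$-Lipschitz, and the only
constraint is the unit ball.

\noindent (a) If the network is not eventually connected, there is a
problem for which $\dist(x^{[i]}(k),X^*)\not\to0$ for some $i$.

\noindent (b) Suppose that the algorithm is anonymous, and that its
estimates approach $X^*$ for every problem when $N=2$ and $A(k)=J$. Then
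for every integer $K\ge1$ there are a problem with $N=4$, a periodically
connected network and a time $k$ such that $\tau(k)\ge K$ and
$f(x^{[1]}(k))\ge p^*+\frac1{12}$.
\end{proposition}

\begin{proof}
We extend the resisting oracle of~\cite{NY}. Suppose that $T\ge1$
adaptive queries $q_1,\dots,q_T$ are to be answered. Let $n=2T+1$ and
$\eta=1/(8\sqrt T)$. On receiving $q_j$, choose a unit vector $v_j$
orthogonal to $q_1,\dots,q_j$ and to $v_1,\dots,v_{j-1}$. Put
\[
F(x):=\max_{1\le j\le T}\big(v_j^Tx-j\eta/T\big).
\]
Near $q_j$, the function $F$ depends only on $v_1,\dots,v_j$, so the
query can be answered at once. Moreover, $F(q_j)\ge-\eta$. Let $v$ be a
unit vector orthogonal to all $q_j$ and all $v_j$, and put
\[
F_\pm(x):=\max\{F(x),\,-2\eta+\eta|v^Tx\mp\tfrac34|\},\qquad
F_0(x):=\max\{F_+(x),\,v^Tx-\tfrac14\}.
\]
These three functions equal $F$ near every query. The points
$-\frac1{2\sqrt T}\sum_jv_j\pm\frac34v$ lie in the unit ball, and
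$F\le-4\eta$ there. Hence every minimizer of $F_\pm$ over the ball has
$v^Tx=\pm\frac34$.

(a) There are a time $k_0\ge1$ and a non-empty set $S\ne V$ such that no
edge enters $S$ in any round $k\ge k_0$. Give the agents in $S$ the
objective $0$. Answer the calls of the other agents in the first $k_0$
rounds as above, with $T=Nbk_0$. The agents in $S$ then behave in the
same way whether the others all hold $F_+$ or all hold $F_-$. The two
solution sets are a positive distance apart.

(b) Two agents with equal data and $A(k)=J$ always have equal states.
Answer their calls in the first $2K$ rounds as above, with $T=2Kb$. If
both hold $F_+$, their estimates eventually satisfy $v^Tx\ge\frac23$.

Now give $F_+$ to agents $1,2$ and $F_0$ to agents $3,4$. For $2K$
rounds, alternate between the pairings $\{1,2\},\{3,4\}$ and
$\{1,3\},\{2,4\}$, with weights $\frac12$. This takes $K$ epochs, during
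which all four agents copy the two-agent run. Then keep the first
pairing. Agents $1$ and $2$ continue to copy that run, so
$v^Tx^{[1]}(k)\ge\frac23$ at some later time $k$. At that time
\[
f(x^{[1]}(k))\ge\tfrac12\big(-2\eta+\tfrac5{12}\big)\ge\tfrac1{12},
\]
whereas $p^*\le f(0)\le0$. Resume the alternation afterwards.
\end{proof}

Thus no exact anonymous algorithm has a vanishing dimension-free error
bound that depends only on $\tau(k)$ and holds at all times.

\subsection{Discussion on prescribed step-sizes}\label{sec:steps}

Section~VI-A of the preprint of~\cite{ZM} proposes eventual connectivity
for the Lagrangian primal-dual subgradient algorithm. Take $N=2$,
$X^{[i]}=[-1,1]$, $g\equiv-1$, $f^{[1]}(x)=(x-1)^2/2$ and
$f^{[2]}(x)=(x+1)^2/2$. The primal update is then the projected
subgradient update of~\cite{NOP}. While the link is off, the estimate of
agent~1 tends to $1$, because the step-sizes are not summable. Keep the
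link off until this estimate exceeds $\frac12$, switch it on for one
round, and repeat. The network is undirected and eventually connected,
but the estimates do not converge to the unique solution $0$. So no
admissible choice of step-sizes repairs that algorithm.

\subsection{Other problems and the optimal value}

Theorem~\ref{thm2} uses no convexity. It applies to any method that
works with approximate averages of bounded local quantities and recovers
from finitely many wrong answers, for instance by restarting. As an
example, append $f^{[i]}(q)/(1+\|q\|)$ to $\phi^{[i]}(q)$, and query
$x_m$ at the end of each phase. Every agent then also obtains estimates
that converge to $p^*$.

\section{Conclusion}

We have shown that anonymous agents can solve the general constrained
convex problem over every balanced network that reaches consensus. For a
prescribed accuracy, the DTDA algorithm does so with $O(n)$ memory and a
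nearly optimal bound that does not depend on the size of the network.
The DSCA algorithm converges exactly, and after a transient it runs at
the speed of a centralized method up to logarithmic factors. We have not
settled whether exact convergence is possible with a fixed number of
vectors per agent, or whether balanced weights can be replaced by
knowledge of out-degrees.

\section{Appendix}

\subsection{Averaging over a connected window}

The following bound is proved in~\cite{NOOT}. It does not depend on the
length of the window.

\begin{proposition}\label{noot}
Let Assumption~\ref{bal} hold, with non-degenerate weights. If the edges
of the rounds $s,\dots,k-1$ form a strongly connected graph, then
$\|\Phi(k,s)-J\|^2\le1-\alpha/(2N^2)$.
\end{proposition}

\subsection{The accelerated gradient method with errors}

The following is a special case of~\cite[Proposition 4]{SRB}.

\begin{proposition}\label{srb}
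Let $F$ be $\mu$-strongly convex with a $\beta$-Lipschitz gradient, and
put $r=\sqrt{\mu/\beta}$. Let $y_0=x_0$,
$x_s=y_{s-1}-(\nabla F(y_{s-1})+e_s)/\beta$ and
$y_s=x_s+\frac{1-r}{1+r}(x_s-x_{s-1})$, where $\|e_s\|\le\eta$. Then
\[
F(x_T)-\min F\le\Big((1-r)^{T/2}\sqrt{2(F(x_0)-\min F)}
+T\eta\sqrt{2/\mu}\Big)^2 .
\]
\end{proposition}

\end{document}
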